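# The Price of Few Polling Directions in Probabilistic Direct Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct search with random polling directions can reach a gradient of norm $\epsilon$ in $\mathcal O(n\epsilon^{-2})$ evaluations when successful steps are expanded by a fixed factor $\gamma>1$. Independent directions must become more numerous as $\gamma$ approaches one, whereas a random direction and its opposite are admissible for every $\gamma>1$. This suggests that correlating the directions makes their number irrelevant.

We show that it does not, and we determine the trade-off. We consider a quadratic forcing function, a fixed contraction factor $\theta$, any $\gamma\in[1,1/\theta]$, and lists of at most $m$ directions drawn independently at each iteration from one arbitrary distribution. Let $\eta=\ln\gamma/\ln(1/\theta)$ and $N=n\nu\Delta/\epsilon^2$, where $\nu$ is the Lipschitz constant of the gradient and $\Delta$ bounds the initial gap. For $3\le m\le n/2$ and small $\epsilon$, the best distribution has a worst case expected number of evaluations of order
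$$N\min\big\{\eta^{-1/(m-1)},\,N^{1/(m-2)}\big\},$$
with constants independent of $m$, $n$, $\gamma$, and $\epsilon$. For $m=2$ and $\gamma=1$, the cost is exponential in $N$. The lower bounds already hold for convex functions, and they are attained by polling along random simplices.

**Keywords:** Derivative-free optimization, direct search, probabilistic descent, lower complexity bounds, step size expansion.

## 1 Introduction

A direct-search method evaluates the objective function along a few polling directions. It multiplies the step size by $\gamma\ge1$ if one of them gives sufficient decrease, and by $\theta<1$ otherwise. With a fixed positive spanning set, which has at least $n+1$ elements, it reaches a gradient of norm $\epsilon$ in $\mathcal O(\epsilon^{-2})$ iterations [15]. Expansions are not needed for this result, and the simplified method of [11] omits them.

Gratton, Royer, Vicente, and Zhang [6] showed that $m$ independent uniform directions give a bound of $\mathcal O(mn\epsilon^{-2})$ evaluations, with high probability, as soon as
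$$m>\log_2(1+1/\eta),\qquad\text{where}\quad \eta=\frac{\ln\gamma}{\ln(1/\theta)}.\tag{1}$$
Their rates require $\gamma>1$, although they note that $\gamma=1$ tends to work better in the deterministic case. They also observe, following a suggestion of Trefethen, that a pair $(\mathfrak d,-\mathfrak d)$ with $\mathfrak d$ uniform is admissible for every $\gamma>1$. They then ask how $m>2$ directions should be chosen. One might conclude that (1) is only a defect of independent sampling.

We prove that a condition like (1) is needed, however the directions within an iteration are correlated, if the cost is to stay of order $n\epsilon^{-2}$. Our setting is that of a quadratic forcing function, $1\le\gamma\le1/\theta$, and polling lists that are independent and identically distributed across iterations. Let $N=n\nu\Delta/\epsilon^2$ be as in the abstract. For $m\le n/2$ and small $\epsilon$, the best possible worst case expected number of evaluations is as follows.

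| | $\gamma=1$ | $1\le\gamma\le1/\theta$ |
|---|---|---|
| $m=2$ | $e^{\Theta(N)}$ | $\Theta\big(N\min\{\eta^{-1},e^{\Theta(N)}\}\big)$ |
| $m\ge3$ | $\Theta\big(N^{(m-1)/(m-2)}\big)$ | $\Theta\big(N\min\{\eta^{-1/(m-1)},N^{1/(m-2)}\}\big)$ |

The constants depend only on $\theta$ and on the ratio of the forcing constant to $\nu$. Without expansions, the optimal cost is thus exponential for two directions, of order $n^2\epsilon^{-4}$ for three, and of order $n^{3/2}\epsilon^{-3}$ for four. Since the constants do not depend on $m$, it also follows that, in this range, a cost of $\mathcal O(N)$ requires and is achieved by a number of directions of order $1+\ln\min\{1/\eta,N\}$.

The exponents can be guessed as follows. At a step size of $s\epsilon/(\nu\sqrt n)$ with $s$ small, an iteration gains about $s\Delta/N$. Even the best list fails with probability about $s^{m-1}$. The step size therefore falls until expansions offset the failures ($s^{m-1}\approx\eta$), or until the run can end before the next failure ($s^{m-2}\approx1/N$). The main difficulty is that an arbitrary distribution may fail for different gradients at different scales. We construct one gradient that is unfavorable at all the relevant scales at once.

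The closest earlier work is that of Huang and Zhang [9]. They prove that independent uniform directions fail to converge, with positive probability, on convex functions when the inequality in (1) is strictly reversed. This includes every $m$ when $\gamma=1$. Their argument rests on a positive probability that the list contains no descent direction. For pairs and simplices that probability is zero.

The subspace analysis of Roberts and Royer [13] takes $\gamma>1$, and Hare, Roberts, and Royer [8] compare subspace dimensions through the decrease in one iteration. The recent proof of the spherical cap conjecture [1] shows that, among rotation-invariant lists of $m\le n+1$ directions, the regular simplex maximizes the one-step probability of descent. That result does not address complexity, and we do not use it. Finally, Xia and Yuan [16] prove an $\Omega(N)$ lower bound for general randomized derivative-free methods in high dimension. Our bounds are larger because they concern the step size rule of direct search. With prescribed step sizes, a pair of directions already achieves $\mathcal O(N)$ [2].

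Section 2 fixes the framework. The lower bound is proved in Section 3 and matched in Section 4. Section 5 examines the roles of the forcing function and of independence, and Section 6 lists some open issues.

## 2 Direct search with independent polling lists

We study the following form of [6, Algorithm 2.1].

**Algorithm 2.1** *The data are $x_0\in\mathbb R^n$, $0<\alpha_0\le\alpha_{\max}\le\infty$ with $\alpha_0$ finite, $\theta\in(0,1)$, $\gamma\ge1$, and a function $\rho$. Let $X_0=x_0$. For $k=0,1,\dots$:*

1. *Draw an ordered list $\mathfrak D_k$ of unit vectors. Test its entries in order, and accept the first $d$ with $f(X_k+\alpha_kd)<f(X_k)-\rho(\alpha_k)$.*
2. *If $d$ is accepted (a success), let $X_{k+1}=X_k+\alpha_kd$ and $\alpha_{k+1}=\min\{\gamma\alpha_k,\alpha_{\max}\}$. If none is accepted (a failure), let $X_{k+1}=X_k$ and $\alpha_{k+1}=\theta\alpha_k$.*

Let $\mathcal C$ be the class of functions with $\nu$-Lipschitz gradient and $f(x_0)-\inf f\le\Delta$. We write $K_\epsilon$ for the first $k$ with $\|\nabla f(X_k)\|\le\epsilon$, and $I_k$ for the number of points tested at iteration $k$. The cost is $K^f_\epsilon=\sum_{k<K_\epsilon}I_k$. The next two assumptions hold unless stated otherwise.

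**Assumption 2.1** *We have $n\ge3$, $2\le m\le n$, $1\le\gamma\le1/\theta$, $\epsilon^2\le\nu\Delta/4$, and $\rho(\alpha)=c\alpha^2/2$ with $c>0$.*

**Assumption 2.2** *The lists $\mathfrak D_0,\mathfrak D_1,\dots$ are independent, with a common law $\mu$ on nonempty lists of at most $m$ unit vectors.*

The law $\mu$ need not have any symmetry, and it may depend on all the parameters, including $\epsilon$. We write $\mathcal F_k$ for the $\sigma$-algebra generated by $\mathfrak D_0,\dots,\mathfrak D_{k-1}$. For a list $D=(d_i)$, let $h_D(z)=\max_id_i^\top z$. For a unit vector $v$, $h_D(v)$ is the cosine measure $\mathrm{cm}(D,v)$ of [6].

Throughout, $r=m-1$, $N=n\nu\Delta/\epsilon^2$, and $\eta\in[0,1]$ is given by (1). With $1/0=\infty$, define
$$B_2(t)=\min\{\eta^{-1},e^t\},\qquad B_m(t)=\min\{\eta^{-1/(m-1)},t^{1/(m-2)}\}\quad(m\ge3).$$
For $\sigma\in(0,1]$, let $H(\sigma)=\sigma^{1-r}$ if $r\ge2$, and $H(\sigma)=1+\ln(1/\sigma)$ if $r=1$.

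In Sections 3 and 4, the letters $a\le 1$ and $C\ge1$ denote positive constants that depend only on $\theta$ and $c/\nu$. Their values may change from line to line.

## 3 A lower bound for every polling distribution

### 3.1 A gradient that is unfavorable at all scales

For $z\in\mathbb R^n$ and $s>0$, set
$$F_z(s)=\mu\{D:h_D(z)\le s\},\qquad R_D(z)=\sum_i2^{-i}\exp\big((d_i^\top z)^2/8\big).$$
The first quantity will bound the probability of failure from below. The second will bound the progress per evaluation.

We use the Khatri–Šidák inequality [10, 14]. It states that $\Gamma(\mathcal K\cap\mathcal S)\ge\Gamma(\mathcal K)\Gamma(\mathcal S)$ whenever $\Gamma$ is a standard Gaussian measure, $\mathcal K=-\mathcal K$ is closed and convex, and $\mathcal S$ is a slab $\{x:|d^\top x|\le t\}$. The averaging of a reciprocal probability in (2) below is a device familiar from nonparametric regression [7, Chapter 5].

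**Lemma 3.1** *Let $\sigma\in(0,1]$. For $j\in\mathbb Z$, put $\sigma_j=\theta^{-j}\sigma$ and $\omega_j=\min\{\sigma_j,1/\sigma_j\}$. There exists $z\in\mathbb R^n$ such that*

*(a) $\|z\|^2\ge(n-r)/100$;*

*(b) $\mathbb E\,R_{\mathfrak D_0}(z)\le20$;*

*(c) $F_z(\sigma)\ge(\sigma/45)^r$;*

*(d) $\sum_{j\ge0}\omega_j/F_z(\sigma_j)\le C^rH(\sigma)$.*

**Proof.** We construct $z$ at random. Draw a list $D=(d_i)$ from $\mu$, and choose an $m$-dimensional subspace $W$ containing it. A list of at most $m$ vectors cannot span $W$ positively [5]. Hence some unit vector $w\in W$ satisfies $d_i^\top w\le0$ for all $i$. These choices can be made measurably in $D$. Let $V=W\cap w^\perp$, which has dimension $r$, and let
$$\mathcal K=\{\xi\in V:\ \|\xi\|^2\le2r,\ |d_i^\top\xi|\le1\text{ for all }i\}.$$
By Markov's inequality and repeated use of the Khatri–Šidák inequality, the standard Gaussian measure of $\mathcal K$ in $V$ is at least $\frac12(\frac23)^m$.

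Given $D$, draw two independent vectors. The vector $\xi$ is standard Gaussian in $V$, conditioned on $\xi\in\mathcal K$. The vector $\zeta$ is standard Gaussian in $V^\perp$, conditioned on $w^\top\zeta\ge0$. For $s\in(0,1]$, define
$$Z_s=\zeta+s\xi .$$
Since $d_i^\top\zeta=(d_i^\top w)(w^\top\zeta)\le0$, we have $h_D(Z_s)\le s$.

Multiplying a standard Gaussian vector of $V$ by $s\le1$ gives a law of density at most $s^{-r}$ with respect to the original one. Therefore, given $D$, the density of $Z_s$ with respect to the standard Gaussian measure of $\mathbb R^n$ is at most
$$4(3/2)^ms^{-r}\,\mathbf 1\{h_D(z)\le s\}\le(9/s)^r\,\mathbf 1\{h_D(z)\le s\}.$$
Averaging over $D$, the unconditional density is at most $(9/s)^rF_z(s)$. It follows that
$$\mathbb E\big[1/F_{Z_s}(s)\big]\le(9/s)^r.\tag{2}$$

We now transfer these bounds to the single vector $Z=Z_\sigma$. For $s\in[\sigma,1]$, we have $\|Z-Z_s\|\le s\sqrt{2r}$. The function $h_{D'}$ is 1-Lipschitz for every list $D'$, so $F_Z(3\sqrt r\,s)\ge F_{Z_s}(s)$. Since $F_Z$ is nondecreasing, (2) gives, for every $t\ge\sigma$,
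$$\mathbb E\big[1/F_Z(t)\big]\le9^r\max\Big\{\sigma,\frac{\min\{t,1\}}{3\sqrt r}\Big\}^{-r}.\tag{3}$$
If $r\ge2$, the right-hand side is at most $9^{r+1}r\,\sigma^{2-r}\min\{t,1\}^{-2}$. As $\omega_j\min\{\sigma_j,1\}^{-2}=1/\sigma_j$, we obtain
$$\mathbb E\sum_{j\ge0}\frac{\omega_j}{F_Z(\sigma_j)}\le\frac{9^{r+1}r}{1-\theta}\,\sigma^{1-r}\le C^rH(\sigma).$$
If $r=1$, (3) bounds the same expectation by $27\sum_{j\ge0}\min\{1,1/\sigma_j\}\le CH(\sigma)$.

Next fix a unit vector $d$ and condition on $D$. By the Khatri–Šidák inequality, $|d^\top\xi|$ is stochastically dominated by the modulus of a standard normal variable. Thus $\mathbb E\,e^{(d^\top\xi)^2/4}\le\sqrt2$. Also $\mathbb E\,e^{(d^\top\zeta)^2/4}\le2\sqrt2$, because $\zeta$ is conditioned on an event of probability $1/2$. Independence gives $\mathbb E\,e^{(d^\top Z)^2/8}\le4$. Hence $\mathbb E\,R_{\mathfrak D_0}(Z)\le4$ when $\mathfrak D_0$ is independent of $Z$.

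By Markov's inequality, each of (b), (c), and (d) fails for $z=Z$ with probability at most $1/5$. Finally, $\|Z\|^2\ge\|\zeta\|^2$, which is chi-squared with $n-r\ge1$ degrees of freedom. By the Chernoff bound, (a) fails with probability at most $(e^{0.99}/100)^{(n-r)/2}<1/5$. Some realization of $Z$ therefore has all four properties. □

### 3.2 The hard function and the behavior of the step size

Let $b=\Delta/(4\epsilon)$, and define a convex function $\phi$ on $\mathbb R$ by
$$\phi(0)=0,\qquad\phi'(t)=\min\big\{0,\,-2\epsilon+\nu\max\{t-b,0\}\big\}.\tag{4}$$
Then $-\inf\phi=2\epsilon b+2\epsilon^2/\nu\le\Delta$. Given $\sigma$, take $z$ from Lemma 3.1 and set
$$f(x)=\phi\big(z^\top(x-x_0)/\|z\|\big),\qquad s_k=\frac{c\|z\|}{4\epsilon}\,\alpha_k.\tag{5}$$
This $f$ is convex and belongs to $\mathcal C$. Since $-2\epsilon\le\phi'\le0$, a direction $d$ can be accepted at iteration $k$ only if $d^\top z>s_k$. In particular,
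$$\mathbb P(\text{iteration }k\text{ fails}\mid\mathcal F_k)\ge F_z(s_k).\tag{6}$$

The next lemma limits the time spent above the scale $\sigma$. It balances failures against successes through the logarithm of the step size, as in [6, Lemma 4.2] and [3], but does so separately at each scale.

**Lemma 3.2** *If $1080\,\theta^{-2}\eta^{1/r}\le\sigma\le1$, then for every integer $T\ge0$,*
$$\mathbb E\sum_{k<T,\ s_k>\sigma}\min\{s_k,1/s_k\}\le C^rH(\sigma)+\frac{\sigma T}{\theta m^2}.$$

**Proof.** Say that iteration $k$ lies in band $j$ if $\sigma_j<s_k\le\sigma_{j+1}$. Let $T_j$ be the expected number of iterations $k<T$ in band $j$.

Fix $j\ge0$, and consider the projection of $\log_{1/\theta}(s_k/\sigma)$ onto $[j-1,j+1]$. A failure in band $j$ lowers it by one, and no failure raises it. A success raises it by at most $\eta$, and can do so only in bands $j-2$, $j-1$, and $j$. Its net decrease is at most two. Taking expectations and using (6),
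$$F_z(\sigma_j)\,T_j\le2+\eta\,(T_{j-2}+T_{j-1}+T_j).\tag{7}$$

By Lemma 3.1(c), the hypothesis, and $m\le2^r$, we have $F_z(\sigma_j)\ge F_z(\sigma)\ge6m^2\theta^{-2}\eta$. Also $\omega_j\le\theta^{-2}\omega_{j-i}$ for $i=0,1,2$, and $\omega_{-1},\omega_{-2}\le\sigma$. Multiply (7) by $\omega_j/F_z(\sigma_j)$ and sum over $j\ge0$. For $S=\sum_{j\ge0}\omega_jT_j\le T$, this gives
$$S\le2\sum_{j\ge0}\frac{\omega_j}{F_z(\sigma_j)}+\frac{S+\sigma T}{2m^2}.$$
By Lemma 3.1(d), $S\le C^rH(\sigma)+\sigma T/m^2$. The expectation in the statement is at most $S/\theta$. □

### 3.3 The lower bound

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold, and put $N'=(n-m+1)\nu\Delta/\epsilon^2$. For every law $\mu$ there is a convex function $f\in\mathcal C$ such that, whatever $\alpha_0$ and $\alpha_{\max}$,*
$$\mathbb P\big(K_\epsilon^f\ge aN'B_m(aN')\big)\ge\tfrac12 .$$

**Proof.** Fix $\sigma\in(0,1]$ and take $f$ from (5). Let $Y_k=d^\top z$ if $d$ is accepted at iteration $k$, and $Y_k=0$ at a failure. Iteration $k$ increases the argument of $\phi$ by $4\epsilon s_kY_k/(c\|z\|^2)$. The gradient has norm $2\epsilon$ until this argument exceeds $b$. Hence, if $K_\epsilon$ is finite,
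$$\sum_{k<K_\epsilon}s_kY_k\ge\frac{c\Delta\|z\|^2}{16\epsilon^2}\ge L,\qquad\text{where}\quad L=\frac{cN'}{1600\,\nu}.\tag{8}$$

Write $R_k=R_{\mathfrak D_k}(z)$. This variable is independent of $\mathcal F_k$ and has mean at most 20. At a success, $2^{-I_k}e^{Y_k^2/8}\le R_k$. Therefore, at every iteration,
$$\max\{1,Y_k^2\}\le8\big(I_k+\ln\max\{1,R_k\}\big)\le8(I_k+R_k).\tag{9}$$
Moreover $Y_k>s_k$ whenever $Y_k\ne0$.

Let $T$ be a nonnegative integer. On the event $\{K^f_\epsilon\le T\}$, we have $K_\epsilon\le T$ and
$$\sum_{k<K_\epsilon}(I_k+R_k)\le T+\sum_{k<T}R_k,$$
and the right-hand side has mean at most $21T$. Since $s_kY_k\le Y_k^2$, relations (8) and (9) and Markov's inequality give a first estimate,
$$\mathbb P(K^f_\epsilon\le T)\le168\,T/L.\tag{10}$$

For a finer estimate, note that $s_kY_k\le\min\{s_k,1/s_k\}\max\{1,Y_k^3\}$. The first inequality of (9) gives $\max\{1,Y_k^3\}\le Cm^2(1+R_k)$. Thus
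$$\mathbb E(s_kY_k\mid\mathcal F_k)\le Cm^2\min\{s_k,1/s_k\}.\tag{11}$$
On $\{K_\epsilon^f\le T\}$, splitting (8) at the scale $\sigma$ yields
$$L\le8\sigma\Big(T+\sum_{k<T}R_k\Big)+\sum_{k<T,\ s_k>\sigma}s_kY_k .$$
If $\sigma$ satisfies the hypothesis of Lemma 3.2, then Markov's inequality, (11), and $m^2\le4^r$ give
$$\mathbb P(K^f_\epsilon\le T)\le\frac{C_1\sigma T+C_1^rH(\sigma)}{L},\tag{12}$$
where $C_1\ge168$ depends only on $\theta$. Both (10) and (12) extend to real $T\ge0$ by rounding down.

Let $\hat\sigma=(4C_1^r/L)^{1/(r-1)}$ if $r\ge2$, and $\hat\sigma=\exp(1-L/(4C_1))$ if $r=1$. Set
$$\sigma_*=\max\{1080\,\theta^{-2}\eta^{1/r},\hat\sigma\},\qquad T=\frac{L}{4C_1\sigma_*}.$$
If $\sigma_*\le1$, take $\sigma=\sigma_*$ and apply (12). Otherwise take $\sigma=1$ and apply (10). In both cases $\mathbb P(K_\epsilon^f\le T)\le1/2$. Since $(4C_1^r)^{1/(r-1)}\le4C_1^2$ for $r\ge2$, we have $T\ge aN'B_m(aN')$ for a suitable $a$. □

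The proof uses only that the position of the accepted direction in the list is at most $I_k$. The theorem therefore holds for complete polling as well.

## 4 A matching upper bound

### 4.1 Polling along a random simplex

To attain the bound, we append one direction to the independent directions of [6]. This is the classical construction of a minimal positive basis [5], carried out in a random subspace.

**Definition 4.1** *Let $\mathfrak z_1,\dots,\mathfrak z_r$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $\mathfrak z_m=-(\mathfrak z_1+\dots+\mathfrak z_r)$. The simplex law $\mu_m^*$ is the law of $(\mathfrak d_1,\dots,\mathfrak d_m)$, where $\mathfrak d_i=\mathfrak z_i/\|\mathfrak z_i\|$.*

Each $\mathfrak d_i$ is uniform on the sphere, and $\mu_2^*$ is Trefethen's pair. The following properties are proved in Appendix A.

**Lemma 4.1** *Let $\mathfrak D$ have law $\mu_m^*$, and let $v$ be a unit vector.*

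*(a) $\mathbb P(\sqrt n\,\mathfrak d_1^\top v\ge1/2)\ge1/4$.*

*(b) $\mathbb P(\sqrt n\,h_{\mathfrak D}(v)\le s)\le(6s)^r$ for all $s>0$.*

*(c) If a Borel subset of the sphere has normalized measure at most $1/20$, then with probability at least $\frac12(0.9)^r$ it contains no entry of $\mathfrak D$.*

### 4.2 The number of iterations with short steps

Let $\mu=\mu_m^*$ and $f\in\mathcal C$. In this section we use the normalization
$$s_k=\frac{\sqrt n\,(c+\nu)}{2\epsilon}\,\alpha_k,\qquad\bar N=(1+c/\nu)N.\tag{13}$$
For $k<K_\epsilon$, let $v_k=-\nabla f(X_k)/\|\nabla f(X_k)\|$. The Lipschitz continuity of the gradient gives, for every unit vector $d$ with $d^\top v_k\ge0$,
$$f(X_k)-f(X_k+\alpha_kd)-\rho(\alpha_k)\ge\frac{2\Delta}{\bar N}\,s_k\big(\sqrt n\,d^\top v_k-s_k\big).\tag{14}$$
By Lemma 4.1(b), such an iteration fails with conditional probability at most $(6s_k)^r$. We call an iteration $k<K_\epsilon$ *short* if $s_k\le1/4$, and *long* otherwise.

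**Lemma 4.2** *If $s_0\ge1$, the expected number $\Lambda$ of short iterations is at most $CNB_m(CN)$.*

**Proof.** All counts in this proof concern iterations $k<K_\epsilon$. Let $\chi_k$ be the indicator that $k$ is short and that the first entry $d$ of $\mathfrak D_k$ satisfies $\sqrt n\,d^\top v_k\ge1/2$. If $\chi_k=1$, then by (14) this entry is accepted and $f$ decreases by at least $\Delta s_k/(2\bar N)$. Hence, in every realization,
$$\sum_ks_k\chi_k\le2\bar N.\tag{15}$$
Lemma 4.1(a) then gives, for every stopping time $\tau$,
$$\mathbb E\sum_{k\ge\tau,\ k\text{ short}}s_k\le8\bar N\,\mathbb P(\tau<K_\epsilon).\tag{16}$$
Consequently, for $0<t\le1/4$,
$$\mathbb E\,\#\{\text{failures with }k\ge\tau,\ s_k\le t\}\le48\bar N(6t)^{r-1}\,\mathbb P(\tau<K_\epsilon).\tag{17}$$

*The bound in terms of $\eta$.* Suppose $\eta>0$, and put $t=\eta^{1/r}/6$. The quantity $\max\{0,\log_{1/\theta}(\theta t/s_k)\}$ starts at zero. A success never raises it, and lowers it by $\eta$ if $s_k\le\theta^2t$, since $\alpha_{\max}$ is then inactive. A failure raises it by at most one, and only if $s_k\le t$.

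Let $U$ count the failures with $s_k\le t$. Then at most $U+U/\eta\le2U/\eta$ iterations have $s_k\le\theta^2t$. We apply (17) to $U$ and (16) to the other short iterations, both with $\tau=0$. The result is
$$\Lambda\le96\bar N\eta^{-1/r}+\frac{8\bar N}{\theta^2t}\le CN\eta^{-1/r}.$$

*The bound in terms of $N$.* For some $t\le1/4$ to be chosen, let $\tau_j$ be the first $k$ with $s_k\le\theta^jt$, and let $p_j=\mathbb P(\tau_j<K_\epsilon)$. Before $\tau_j$ we have $s_k>\theta^jt$. Applying (16) at the times $0,\tau_0,\tau_1,\dots$ gives
$$\Lambda\le\frac{8\bar N}{t}\Big(1+\sum_{j\ge0}\theta^{-j-1}p_j\Big).\tag{18}$$
If $\tau_{j+1}$ is finite, then iteration $k=\tau_{j+1}-1$ is a failure with $s_k\le\theta^jt$. In particular $k\ge\tau_j$.

If $r\ge2$, choose $t$ so that $48\bar N(6t)^{r-1}=\theta/2$. Then (17) gives $p_{j+1}\le(\theta/2)p_j$, and (18) gives $\Lambda\le CN^{1+1/(r-1)}$.

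If $r=1$, let $\lambda=48\theta^{-2}$ and $t=1/\lambda$. Let $J_k$ count the failures $l<k$ with $s_l\le t$, and set
$$M_k=\theta^{-2J_k}\exp\Big(-\lambda\sum_{l<k}s_l\chi_l\Big).$$
If $k<K_\epsilon$ and $s_k\le t$, then, using $1-e^{-x}\ge x/2$ on $[0,1]$,
$$\mathbb E(M_{k+1}/M_k\mid\mathcal F_k)\le1+6\theta^{-2}s_k-\tfrac14\big(1-e^{-\lambda s_k}\big)\le1.$$
In all other cases $M_{k+1}\le M_k$. Thus $\mathbb EM_k\le1$, and (15) yields $\mathbb E\,\theta^{-2J_\infty}\le e^{2\lambda\bar N}$. Since $\tau_j<K_\epsilon$ implies $J_\infty\ge j$, we get $p_j\le\theta^{2j}e^{2\lambda\bar N}$. By (18), $\Lambda\le CNe^{CN}$. □

### 4.3 The optimal complexity

**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold with $\mu=\mu_m^*$, and suppose that $s_0\ge1$ in (13). Then, for every $f\in\mathcal C$,*
$$\mathbb E\,K^f_\epsilon\le CNB_m(CN)+Ce^{m}(\eta N+1+\ln s_0).$$

**Proof.** By sufficient decrease, at most $CN$ successes have $s_k>\theta^2/4$. Only these can raise $\max\{0,\log_{1/\theta}(4s_k/\theta)\}$, and each raises it by at most $\eta$. Every long failure lowers this quantity by one. Hence there are at most $CN$ long successes and at most $C(\eta N+1+\ln s_0)$ long failures. Together with Lemma 4.2, this bounds $\mathbb EK_\epsilon$ by the right-hand side of the statement.

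It remains to count evaluations. Let $q_k$ be the normalized measure of the set of unit vectors that give sufficient decrease at iteration $k$. If $q_k\ge1/20$, the independence of the first $r$ directions gives
$$\mathbb E(I_k\mid\mathcal F_k)=\sum_{i=0}^r(1-q_k)^i\le20.$$
This covers all short iterations, for which $q_k\ge1/4$. If $q_k<1/20$, Lemma 4.1(c) gives
$$\mathbb E(I_k\mid\mathcal F_k)\le m\le2^r\le2e^r\,\mathbb P(\text{iteration }k\text{ fails}\mid\mathcal F_k).$$
Therefore $\mathbb EK_\epsilon^f\le20\,\mathbb EK_\epsilon+2e^r\,\mathbb E\,\#\{\text{long failures}\}$, which proves the claim. □

In particular, under $\mu_m^*$ we have $\inf_k\|\nabla f(X_k)\|=0$ almost surely, even when $\gamma=1$. We also note that the proof of Theorem 4.1 does not use $m\le n$.

We now combine the two theorems. Define
$$\mathcal W_m=\inf_\mu\,\sup_{f\in\mathcal C}\mathbb E\,K_\epsilon^f,\qquad Q=\min\{1/\eta,N\},\qquad m_*=3+\lfloor\tfrac12\ln Q\rfloor,$$
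where $\mu$ ranges over the laws of Assumption 2.2. The condition $1\le s_0\le N$ below holds for all small $\epsilon$ when the other data are fixed.

**Corollary 4.1** *Let Assumption 2.1 hold, with $1\le s_0\le N$ in (13). Then*
$$aN'B_m(aN')\le\mathcal W_m\le CNB_m(CN),$$
*and the upper bound is achieved by the simplex law with $\min\{m,m_*\}$ directions. In particular, for $3\le m\le n/2$,*
$$\mathcal W_m=\Theta\Big(N\min\big\{\eta^{-1/(m-1)},N^{1/(m-2)}\big\}\Big),$$
*with constants depending only on $\theta$ and $c/\nu$.*

**Proof.** The lower bound follows from Theorem 3.1. For the upper bound, apply Theorem 4.1 with $m'=\min\{m,m_*\}$ directions. Since $e^{m'}\le e^3\sqrt Q$, its second term is at most $CN$. If $m'=m$, we are done. Otherwise $m'-2\ge\max\{1,\frac12\ln Q\}$, so that
$$B_{m'}(CN)\le(CQ)^{1/(m'-2)}\le Ce^2,$$
while $B_m(CN)\ge1$. The last statement follows because $N'\ge N/2$ when $m\le n/2$. □

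Since $N'\ge N/m$, the bounds also match for each fixed $m$ in all dimensions $n\ge\max\{m,3\}$, with constants depending on $m$. When $\gamma=1$, no law with $m\le n$ achieves $\mathcal O(\epsilon^{-2})$, whereas a positive basis with $n+1$ elements does.

**Corollary 4.2** *Under the hypotheses of Corollary 4.1, the law $\mu^*_{m_*}$ has worst case expected cost at most $CN$. Conversely, if $m\le n/2$ and $\mathcal W_m\le MN$ for some $M\ge2$, then*
$$m\ge1+\frac{\ln\min\{1/\eta,N\}}{\ln(CM)}.$$

**Proof.** The first claim was shown in the preceding proof. For the second, $N'\ge N/2$ gives $B_m(aN')\ge(a/2)Q^{1/(m-1)}$. Hence $Q^{1/(m-1)}\le CM$. □

For $\eta\ge1/N$, Corollary 4.2 recovers the logarithm in (1), up to a constant factor, as a requirement on every polling law.

The upper bound also improves on [6] when $\gamma$ is close to one. Corollary 4.2 there gives a bound proportional to $\epsilon^{-2}/((p-p_0)\kappa^2)$. Here $p$ is the probability of a cosine measure of at least $\kappa$, and it must exceed $p_0=1/(1+\eta)$. For Trefethen's pair this forces $p-p_0\le\eta$ and $\sqrt n\,\kappa=\mathcal O(\eta)$, so that bound is at best of order $N\eta^{-3}$. The true order is $N\eta^{-1}$, as long as $\eta\ge e^{-aN}$.

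## 5 Discussion and extensions

### 5.1 Other forcing functions

The function (5) is linear in the region that matters, so the proof of Theorem 3.1 relies on the forcing term. One may ask whether a smaller forcing function removes the obstruction. It does not when $\gamma=1$ and the law is rotation invariant, meaning that it is unchanged when one orthogonal matrix is applied to all entries of the list. In this case curvature causes the failures. The proof is in Appendix B.

**Theorem 5.1** *Let $\gamma=1$, $m\ge2$, $n\ge4m+1$, and $\epsilon^2\le\nu\Delta/4$. There are constants $a',C'>0$, depending only on $\theta$ and $m$, and a convex $f\in\mathcal C$ with the following property. If $N\ge C'(1+\nu\alpha_0^2/\Delta)$, then*
$$\mathbb P\big(K_\epsilon\ge a'NB_m(a'N)\big)\ge\tfrac12$$
*for every rotation-invariant law in Assumption 2.2 and every function $\rho\ge0$, including $\rho=0$.*

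### 5.2 Polling lists with memory

Assumption 2.2 cannot simply be dropped, as the following rule shows. Keep a vector $w\in\{-1,1\}^n$, initially arbitrary. At iteration $k$, with $i=1+(k\bmod n)$, poll the list $(e_i,w/\sqrt n)$. Then set $w_i=1$ if $e_i$ was accepted, and $w_i=-1$ otherwise.

**Proposition 5.1** *With this rule, $\gamma=1$, and $\rho(\alpha)=c\alpha^2/2$, we have $K_\epsilon^f=\mathcal O(\epsilon^{-2})$ as $\epsilon\to0$, uniformly over $\mathcal C$, with a constant exponential in $n$.*

**Proof.** Let $\bar\alpha=\epsilon/(8n^2(c+\nu))$, with $\epsilon$ so small that $\bar\alpha\le\alpha_0$. Suppose that $n\le k<K_\epsilon$ and $\alpha_{k-n}\le\bar\alpha$. Each $w_i$ was last set at an iteration $l\in[k-n,k)$. Whatever the outcome of that test, Taylor's formula gives $w_i\,\partial_if(X_l)\le(c+\nu)\bar\alpha/2$.

As $\|X_k-X_l\|\le n\bar\alpha$, it follows that $w_i\,\partial_if(X_k)\le2n(c+\nu)\bar\alpha=\epsilon/(4n)$. Hence
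$$w^\top\nabla f(X_k)\le-\|\nabla f(X_k)\|_1+\epsilon/2\le-\epsilon/2.$$
So $w/\sqrt n$ gives sufficient decrease, and iteration $k$ succeeds.

Once the step size is at most $\bar\alpha$, at most $n$ further failures can therefore occur before $K_\epsilon$. Thus $\alpha_k\ge\theta^{n+1}\bar\alpha$ for $k<K_\epsilon$. There are then at most $2\Delta/(c\,\theta^{2n+2}\bar\alpha^2)$ successes and $\mathcal O(n+\ln(\alpha_0/\bar\alpha))$ failures. □

## 6 Concluding remarks

For independent and identically distributed polling lists, step size expansions and additional directions can be exchanged for one another, at the rate given by Corollary 4.1. Correlating the directions removes the convergence threshold (1). The same logarithm remains, up to a constant factor, as a threshold for efficiency.

### Open issues

The bounds match uniformly in $m$ only while $n-m+1$ is comparable to $n$. Theorem 5.1 is restricted to rotation-invariant laws and to $\gamma=1$. We also do not know whether the exponent of $\epsilon$ in Theorem 3.1 persists for lists that are correlated across iterations but, unlike those of Section 5.2, ignore the outcomes of the tests.

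## A Proof of Lemma 4.1

**Proof.** Let $\mathfrak d$ be uniform on the sphere. For $n\ge3$, the variable $\mathfrak d^\top v$ has a symmetric density bounded by $1/\mathrm B(\frac{n-1}2,\frac12)\le\sqrt{n/(2\pi)}$; see [6, Appendix B]. The probability in (a) is thus at least $\frac12-\frac1{2\sqrt{2\pi}}>\frac14$.

For (b), put $t=s/\sqrt n$. For $i\le r$, let $\ell_i=\|\mathfrak z_i\|/\sqrt n$ and $y_i=t-\mathfrak d_i^\top v$. These $2r$ variables are independent. On the event in (b), all $y_i$ are nonnegative, and
$$-\sum_{i\le r}\mathfrak z_i^\top v\le t\|\mathfrak z_m\|\le t\sum_{i\le r}\|\mathfrak z_i\|.$$
This gives $\sum\ell_iy_i\le2t\sum\ell_i$. Given the $\ell_i$, the vector $(y_i)$ therefore lies in a simplex of volume
$$\frac{(2t\sum\ell_i)^r}{r!\prod\ell_i}\le(2t)^r\prod_{i\le r}\frac{e^{\ell_i}}{\ell_i}.$$
We have $\mathbb E\,\ell_i^{-2}=n/(n-2)\le3$ and $\mathbb E\,e^{2\ell_i}\le\mathbb E\,e^{1+\ell_i^2}=e(1-2/n)^{-n/2}\le3^{3/2}e$. By the Cauchy–Schwarz inequality, $\mathbb E(e^{\ell_i}/\ell_i)\le7$. The probability in (b) is thus at most $(14s/\sqrt{2\pi})^r\le(6s)^r$.

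For (c), let $\mathcal A$ be the set of $z\ne0$ such that neither $z/\|z\|$ nor $-z/\|z\|$ lies in the given subset. Then $\mathcal A=-\mathcal A$, and its standard Gaussian measure satisfies $\Gamma(\mathcal A)\ge0.9$. Condition on $\mathfrak z_1,\dots,\mathfrak z_r\in\mathcal A$, an event of probability at least $(0.9)^r$. These vectors remain independent, identically distributed, and centered. Each has relative entropy $-\ln\Gamma(\mathcal A)\le\ln(10/9)$ with respect to $\Gamma$.

The entropy power inequality [4] states that $e^{2\mathrm h/n}$ is superadditive over independent sums, where $\mathrm h$ is differential entropy. Hence $\bar{\mathfrak z}=r^{-1/2}\sum_{i\le r}\mathfrak z_i$ has entropy at least that of $\mathfrak z_1$. It has the same second moment, so its relative entropy with respect to $\Gamma$ is also at most $\ln(10/9)$.

Pinsker's inequality [4] bounds the difference in probability of any event by the square root of half the relative entropy. Thus $\bar{\mathfrak z}\in\mathcal A$ with conditional probability at least $0.9-\sqrt{\ln(10/9)/2}>1/2$. In that case $\mathfrak d_m$ also avoids the subset. □

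## B Proof of Theorem 5.1

**Proof.** Constants in this proof depend only on $\theta$ and $m$. Take $x_0=0$ and write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. With $\phi$ from (4), let
$$f(x)=\phi(t)+\tfrac\nu2\|y\|^2,\qquad\tilde f(x)=-2\epsilon t+\tfrac\nu2\|y\|^2.$$
The function $\tilde f$ is the parabolic ridge used in the study of evolution strategies [12].

We have $f\ge\tilde f$, with equality for $t\le b$. The runs on $f$ and $\tilde f$ with the same lists therefore agree as long as the iterates $(t_k,y_k)$ of the latter satisfy $t_k\le b$. We study the run on $\tilde f$, and set
$$\Psi_k=\frac{n\nu}{\epsilon^2}\big(4\epsilon t_k+\tilde f(X_k)\big)=\frac{n\nu}{\epsilon^2}\Big(2\epsilon t_k+\frac\nu2\|y_k\|^2\Big),\qquad s_k=\frac{\sqrt n\,\nu\alpha_k}{\epsilon}.$$
Since $\tilde f(X_k)\le0$, we have $t_k\ge0$ and $\Psi_k\ge0=\Psi_0$. If $K_\epsilon\le T$ for $f$, then some $k\le T$ has $t_k>b$, and hence $\Psi_k>N/2$.

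Lemma 3.1(a) gives $\|z\|\ge\sqrt n/12$ in the present dimensions. By Lemma 3.1(c) with $\sigma=\tau/12$ and by rotation invariance, every unit vector $v$ satisfies
$$\mathbb P\big(\sqrt n\,h_{\mathfrak D_0}(v)\le\tau\big)\ge(\tau/540)^r\qquad(0<\tau\le1).\tag{19}$$

Condition on $\mathcal F_k$. Write $s=s_k$, $g=\|\nabla\tilde f(X_k)\|/\epsilon$, and $v=-\nabla\tilde f(X_k)/(g\epsilon)$. In units of $\epsilon^2/(n\nu)$, the decrease of $\tilde f$ along a unit vector $d$ is
$$sg\sqrt n\,d^\top v-\tfrac12s^2\big(1-(d^\top e_1)^2\big).\tag{20}$$
Acceptance requires (20) to exceed $\varrho=n\nu\rho(\alpha_k)/\epsilon^2$. Each entry of the list is uniform on the sphere, so $\mathbb E\max_i|d_i^\top e_1|\le\sqrt{m/n}$. The expected increment of $\Psi_k$ is therefore at most $4\sqrt m\,s$ minus the expected decrease of $\tilde f$ in these units. Let $\bar g=64\sqrt m$.

*Case 1: $g\ge\bar g$, $s\le g/2$, and $\varrho<sg/4$.* With probability at least $1/4$, the first direction satisfies $\sqrt n\,d^\top v\ge1/2$. It is then accepted, with a decrease of at least $sg/4$. As $sg/16\ge4\sqrt m\,s$, the expected increment of $\Psi_k$ is nonpositive.

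*Case 2: one of these three conditions fails.* Put $\tau=\min\{s,1\}/(8\bar g)$, and let $E$ be the event $\sqrt n\,h_{\mathfrak D_k}(v)\le\tau$. If $\varrho\ge sg/4$, the iteration fails on $E$, by (20).

Otherwise $g<\bar g$ or $s>g/2$, and in either case $\tau\le s/(8g)$. Choose a unit vector $v'\perp v$ with $e_1\in\mathrm{span}\{v,v'\}$. The event $E$ is invariant under rotations fixing $v$, so
$$\mathbb E\Big(\sum_i(d_i^\top v')^2\,\Big|\,E\Big)\le\frac m{n-1}\le\frac14.$$
Given $E$, with probability at least $1/2$ all entries thus satisfy $(d_i^\top v')^2\le1/2$. An entry with $d_i^\top v>0$ then has $(d_i^\top e_1)^2\le\tau^2/n+1/2\le3/4$, so (20) is at most $sg\tau-s^2/8\le0$. Entries with $d_i^\top v\le0$ are always rejected. By (19), the probability of failure in Case 2 is at least $\frac12(\tau/540)^r$.

Combining the two cases,
$$\mathbb E(\Psi_{k+1}-\Psi_k\mid\mathcal F_k)\le\min\Big\{4\sqrt m\,s_k,\ C\max\{s_k,s_k^{1-r}\}\,\mathbb P(\text{iteration }k\text{ fails}\mid\mathcal F_k)\Big\}.$$
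Fix $\sigma\in(0,1]$. Use the first bound when $s_k\le\sigma$, and the second otherwise. Since $\gamma=1$, at most one failure occurs at each value $\theta^js_0$. The sum of these bounds over $k<T$ therefore has mean at most $C(\sigma T+s_0+H(\sigma))$. Stopping $\Psi_k$ when it first exceeds $N/2$ and applying Markov's inequality, we find
$$\mathbb P(K_\epsilon\le T)\le C_2\,\frac{\sigma T+s_0+H(\sigma)}N$$
for some $C_2\ge1$.

Take $C'=(6C_2)^2$. Then $s_0=\alpha_0\sqrt{\nu N/\Delta}\le N/(6C_2)$, and some $\sigma\in(0,1]$ satisfies $H(\sigma)=N/(6C_2)$. For $T=N/(6C_2\sigma)$, the probability above is at most $1/2$, and $T\ge a'NB_m(a'N)$. □
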